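\documentclass[11pt,a4paper]{article}
\usepackage[a4paper,margin=1.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\allowdisplaybreaks[4]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Lb}{\mathbb{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\q}{\boldsymbol{q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pa}{\partial}
\newcommand{\cp}{c_{\rm P}}
\newcommand{\ca}{c_{\rm A}}
\newcommand{\ce}{c_{\rm E}}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Exact Stackelberg Equilibria in Weak Formulation for a Carbon Emission Game with State Reflection and Many Regions}
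\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A regulator adjusts prices to steer $n$ heterogeneous regions whose common emission stock is reflected at a cap. Bo, Liu, Wang and Zhang constructed an $(\epsilon(n),0)$-Stackelberg equilibrium of this open-loop game, with $\epsilon(n)\to0$ at an unspecified rate. We remove the error for all sufficiently large $n$: on a suitably chosen stochastic basis the game has an exact Stackelberg equilibrium. The regions play the unique Nash response to the regulator's strategy, and no square-integrable strategy of the regulator, together with any Nash response to it, costs her less. On every basis, the mean field feedback gives a $(0,O(n^{-2}))$-equilibrium, and we find the optimal cost up to $O(n^{-2})$. We also determine the sharp worst-case order of $\epsilon(n)$ under moment bounds on the regulator's strategy.
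\end{abstract}

\section{Introduction}\label{sec:intro}

Carbon released in one region adds to a stock that all regions share. A regulator who wants to keep this stock under a cap has to act through regions that pursue their own profit. When there are finitely many regions, each of them moves the stock a little and takes this into account. This paper asks whether the resulting game has an exact solution, and how far that solution lies from its mean field approximation.

Differential games of transboundary pollution go back to \citet{PZ92} and \citet{DL93}, and \citet{Long92} studied a leader--follower version. For exact open-loop solutions of stochastic Stackelberg games, see \citet{Yong02} in the linear-quadratic case and the maximum principle of \citet{BCS15}. With many followers one usually settles for an $(\epsilon_1,\epsilon_2)$-equilibrium built from the mean field limit, where $\epsilon_1$ is the followers' error and $\epsilon_2$ is the leader's \citep{MB18}. \citet{BHWY25} give rates for general unreflected models, of order $n^{-1/2}$ when the coefficients are linear in the distribution. \citet{HK26} obtain exact finite-player equilibria in a reinsurance market, within the class of constant controls.

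A hard cap leads to reflected dynamics. Mean field games with reflection and their approximate Nash equilibria are treated by \citet{BBC19}, \citet{BWY25} and \citet{LM26}; the last paper proves the rate $n^{-1/4}$ in dimension one. The closest work is \citet{BLWZ26}, whose model we study. They let each region take the price as given, show that this is an $\epsilon(n)$-Nash equilibrium with $\epsilon(n)\to0$, and find the leader's optimal feedback $u^*$ against it. Their main theorem is the resulting $(\epsilon(n),0)$-Stackelberg equilibrium. It assumes that the empirical law of the regions' types converges, and it gives no rate.

Our main result, Theorem~\ref{thm:main}, holds for all $n\ge n_0$. The threshold depends only on the model constants, the horizon is arbitrary, and the types only have to lie in a fixed compact set.
\begin{itemize}
\item On a suitable stochastic basis there is an exact Stackelberg equilibrium, so both errors are zero. The leader is optimal among all square-integrable strategies and all Nash responses to them, in the sense of Definition~\ref{def:Nash}.
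\item On any basis, the strategies of an exact equilibrium differ from the mean field feedback rules by $O(1/n)$ in the supremum norm.
\item On any basis, $u^*$ and the exact Nash response form a $(0,O(n^{-2}))$-equilibrium. The optimal cost is the mean field cost plus an explicit $O(1/n)$ term, up to $O(n^{-2})$.
\end{itemize}
Theorem~\ref{thm:sharp} measures the error of the price-taking profile. Over strategies $u$ with a bounded $p$-th moment of $(\int_0^Tu^2dt)^{1/2}$, $p\ge2$, the worst error has exact order $n^{-\min(p-2,2)}$. Thus the error in \citet{BLWZ26} vanishes for each fixed $u$, but not uniformly over their admissible set, which is the case $p=2$. We do not prove that the leader's optimum is unique, or that it is attained on a basis prescribed in advance. We also make no existence claim for small $n$.

There are three difficulties. First, the reflection map is not smooth, so first-order conditions do not by themselves give a best response. Its directional derivative is classical \citep{MM95,DZ05,LR19}. We show that the remainder is quadratic in $L^1$, using a weighted form of the $L^1$ estimates for hitting times in \citet{Dok03} and \citet{BGG17}. Second, the leader could use very large price adjustments on rare events, where the followers' game is no longer a small perturbation of its limit. We show that this never pays, by testing the Nash property with deviations that are damped by a Bessel process. Third, the leader's problem has no evident convexity. We use the compactification method of \citet{ENJ87} and remove the relaxation by an $L^1$ estimate. The factor process $K$ and the Cole--Hopf treatment of the mean field problem are taken from \citet{BLWZ26}.

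Section~\ref{sec:model} describes the game. Section~\ref{sec:followers} solves the followers' problem, and Section~\ref{sec:leader} solves the leader's problem and proves the main theorem. Section~\ref{sec:sharp} analyzes the price-taking profile. The Appendix contains the parabolic estimates.

\medskip
\noindent{\bf Notations.} $\Lb^p$: real progressively measurable processes in $L^p(dt\otimes d\Pb)$, with norm $\|\cdot\|_p$; $\langle f,g\rangle:=\E\int_0^Tfg\,dt$; $\E_\varsigma:=\E[\,\cdot\,|\F_\varsigma]$; $x^\pm:=\max(\pm x,0)$. Relations between processes hold $dt\otimes d\Pb$-a.e. Constants $C$, and the threshold implied by ``large $n$'', depend on the model constants of Section~\ref{sec:model}, and never on $n$, the types or the basis.

\section{Problem Formulation}\label{sec:model}

We recall the model of \citet{BLWZ26}. Fix $T>0$. A \emph{basis} is a filtered probability space $(\Omega,\F,\mathbb F,\Pb)$ satisfying the usual conditions, together with a scalar $\mathbb F$-Brownian motion $W$.

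\subsection{The State Process with Reflection}

The cap solves $\dot Z=\Phi(Z)$, $Z(0)=z_0>0$, where $\Phi$ is Lipschitz and $\Phi(0)\ge0$. Hence $Z$ is positive and has a Lipschitz derivative. Put $\bar Z:=\max_{[0,T]}Z$, and fix $\mu,\sigma,\delta>0$ and $x_0\in(0,z_0]$. For a drift $b\in\Lb^2$, let $X=X[b]$ solve
\begin{equation}\label{eq:X}
dX=(b-\delta X)\,dt+\sigma X\,dW-dA,\qquad X(0)=x_0,\qquad X\le Z.
\end{equation}
The abatement $A$ is continuous and non-decreasing, starts at $0$, and increases only on $\{X=Z\}$. If the regions produce $\q=(q_1,\dots,q_n)\in(\Lb^2)^n$, the average emission stock is
\[
X^{\q}:=X\Big[\mu_n\sum_{i=1}^nq_i\Big],\qquad \mu_n:=\frac\mu n.
\]

\subsection{The Objectives of the Regions and the Regulator}

Region $i$ has a type $(a_i,c_i)\in[m,M]^2$, where $0<m<M$. Given the leader's price adjustment $u\in\Lb^2$, it maximizes
\begin{equation}\label{eq:Ji}
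J_i(\q;u):=\E\int_0^T\big((a_i+uX^{\q})q_i-c_iq_i^2\big)\,dt.
\end{equation}
With constants $\cp,\ca,\ce>0$, the leader minimizes
\[
J_0(u;\q):=\E\Big[\cp\int_0^Tu^2dt+\ca A(T)+\ce X^{\q}(T)\Big].
\]

\subsection{The Stackelberg Game Problem}

Strategies are open-loop: when a region deviates, the processes $u$ and $\q^{-i}=(q_j)_{j\ne i}$ stay unchanged.

\begin{definition}[Nash Equilibrium]\label{def:Nash}
Let $u\in\Lb^2$. A profile $\q\in(\Lb^2)^n$ is a Nash equilibrium for $u$ if $X^{\q}\ge0$ and $J_i(q_i',\q^{-i};u)\le J_i(\q;u)$ for every $i$ and every $q_i'\in\Lb^2$ for which the integrand in \eqref{eq:Ji} lies in $\Lb^1$. We then call $(u,\q)$ a Nash pair.
\end{definition}

\begin{definition}[Stackelberg Equilibrium]\label{def:SE}
Let $\cV_n$ be the infimum of $J_0$ over all Nash pairs on the given basis. A Nash pair $(u,\q)$ is a $(0,\epsilon)$-Stackelberg equilibrium if $J_0(u;\q)\le\cV_n+\epsilon$. It is an exact Stackelberg equilibrium if this holds with $\epsilon=0$.
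\end{definition}

In \citet{BLWZ26}, strategies lie in balls of $\Lb^2$ and deviations must keep the state nonnegative. Definition~\ref{def:Nash} allows more deviations. A Nash equilibrium in our sense is therefore a $0$-Nash equilibrium in theirs whenever their balls contain it.

To a pair $(u,\q)$ we attach its state $X$, its drift $b=\mu_n\sum_iq_i$ and its \emph{residuals}
\[
r_i:=2c_iq_i-a_i-uX.
\]
Primed symbols refer to a pair $(u',\q')$. The price-taking profile of \citet{BLWZ26} is the one with zero residuals. In general,
\begin{equation}\label{eq:b}
b=\alpha+\beta uX+\bar r,\qquad
\alpha:=\mu_n\sum_i\frac{a_i}{2c_i},\quad \beta:=\mu_n\sum_i\frac1{2c_i},\quad \bar r:=\mu_n\sum_i\frac{r_i}{2c_i}.
\end{equation}
The numbers $\alpha,\beta$ lie in a fixed compact subset of $(0,\infty)$. Expanding \eqref{eq:Ji}, with $\Delta:=X[b+\mu_nh]-X[b]$, gives
\begin{equation}\label{eq:gain}
J_i(q_i+h,\q^{-i};u)-J_i(\q;u)=-\langle r_i,h\rangle-c_i\|h\|_2^2+\langle u\Delta,q_i+h\rangle.
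\end{equation}

\section{Exact Nash Equilibrium for Followers}\label{sec:followers}

We proceed by backward induction and begin with the followers. The first step is to describe how the reflected state reacts to a change of drift.

\subsection{Sensitivity of the Reflected State}

Let $\kappa,f$ be progressively measurable with integrable paths. For $t\le s$ put
\[
K_{t,s}:=e^{\sigma(W(s)-W(t))-(\delta+\sigma^2/2)(s-t)},\qquad K^\kappa_{t,s}:=K_{t,s}\,e^{-\int_t^s\kappa(l)dl}.
\]
Skorokhod's lemma, applied to $X/K^\kappa_{0,\cdot}$, shows that \eqref{eq:X} with $b=f-\kappa X$ has a unique solution. By variation of constants,
\begin{equation}\label{eq:voc}
X(s)=K^\kappa_{t,s}X(t)+\int_t^sK^\kappa_{l,s}\big(f(l)\,dl-dA(l)\big).
\end{equation}
Set $\tilde Z(0):=x_0$ and $\tilde Z(t):=Z(t)$ for $t>0$. Let $\theta(s)$ be the last $t\le s$ with $X(t)=\tilde Z(t)$. Since $X\le\tilde Z$ and $A$ is constant on $[\theta(s),s]$, \eqref{eq:voc} yields
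\begin{equation}\label{eq:min}
X(s)=\min_{0\le t\le s}\Big\{K^\kappa_{t,s}\tilde Z(t)+\int_t^sK^\kappa_{l,s}f(l)\,dl\Big\}.
\end{equation}
The minimizers are the times $t$ with $X(t)=\tilde Z(t)$ and $A(t)=A(s)$, and $\theta(s)$ is one of them.

For $X=X[b]$ let $\tau_t:=\inf\{s\ge t;\ X(s)=Z(s)\}\wedge T$, and define
\begin{align*}
\cK^\kappa\psi(s)&:=\int_0^sK^\kappa_{t,s}\psi(t)\,dt,&
\cK^*f(t)&:=\E_t\int_t^TK_{t,s}f(s)\,ds,\\
\cD^\kappa_b\psi(s)&:=\int_0^s\one_{\{s<\tau_t\}}K^\kappa_{t,s}\psi(t)\,dt,&
\cP_bf(t)&:=\E_t\int_t^{\tau_t}K_{t,s}f(s)\,ds.
\end{align*}
We take optional versions, and omit $\kappa$ when it is zero. For $s<T$, the integral defining $\cD^\kappa_b\psi(s)$ runs over $(\theta(s),s]$. By Fubini's theorem, $\cK^*$ is adjoint to $\cK$ and $\cP_b$ is adjoint to $\cD_b$. The process $K_{t,\cdot}$ is independent of $\F_t$, its supremum has all moments, and $\E K_{t,s}\le1$. Hence $\cK$ is bounded on $\Lb^1$ and $\Lb^2$, and $\cK^*$ is bounded on $\Lb^2$ and $\Lb^\infty$. By \eqref{eq:min}, the map $b\mapsto X[b]$ is non-decreasing and concave, and
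\begin{equation}\label{eq:lip}
|X[b]-X[b']|\le\cK|b-b'|.
\end{equation}

\begin{lemma}\label{lem:der}
Let $b\in\Lb^2$ and $X=X[b]$.
\begin{itemize}
\item[{\rm(a)}] For each $t$, a.s., $A(s)>A(\tau_t)$ for all $s\in(\tau_t,T]$.
\item[{\rm(b)}] Let $\psi\in\Lb^2$, and let $X^\lambda$ solve \eqref{eq:X} with drift $b+\lambda\psi-\kappa(X^\lambda-X)$. Then $|X^\lambda-X|\le|\lambda|\cK^\kappa|\psi|$, and $(X^\lambda-X)/\lambda\to\cD_b^\kappa\psi$ a.e. as $\lambda\to0$.
\item[{\rm(c)}] Let $b$ be the drift of a pair $(u,\q)$. On any path where $\max_i|r_i|\le m/2$ a.e. on $[0,s]$, we have $X(s)>0$ and $\cD_b1(s)\le2\bar Z\alpha^{-1}\exp(\beta\int_0^s|u|dt)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Write $\tau=\tau_t$. If $A$ is constant on $[\tau,s]$, then \eqref{eq:voc} and the Cauchy--Schwarz inequality give $K_{\tau,l}Z(\tau)\le Z(\tau)+O(\sqrt{l-\tau})$ as $l\downarrow\tau$. Thus $W(l)-W(\tau)\le O(\sqrt{l-\tau})$. This has probability zero by the law of the iterated logarithm.

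(b) Formula \eqref{eq:min} holds for $X^\lambda$ with $f=b+\kappa X+\lambda\psi$, which gives the bound. Suppose that for $\lambda=0$ it has two minimizers $t_1<t_2\le s$. For a rational $t\in(t_1,t_2)$ we have $\tau_t\le t_2$ and $A(s)=A(\tau_t)$, so $s=\tau_t$ by (a). Hence a.s., for all but countably many $s$, the only minimizer is $\theta(s)$. Since $\tilde Z$ is lower semicontinuous, any minimizers $\theta^\lambda$ for $X^\lambda(s)$ then converge to $\theta(s)$. The difference quotient lies between $\int_{\theta^\lambda}^sK^\kappa_{t,s}\psi\,dt$ and $\int_{\theta(s)}^sK^\kappa_{t,s}\psi\,dt$, and the limit follows.

(c) Use \eqref{eq:min} at $t=\theta(s)$, with $\kappa=-\beta u$ and $f=\alpha+\bar r\ge\alpha/2$. It gives $\bar Z\ge X(s)>\frac\alpha2\exp(-\beta\int_0^s|u|dt)\,\cD_b1(s)$.
\end{proof}

The next estimate compares the times at which two states reach the cap. Only one of the two drifts has to be bounded below.

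\begin{lemma}\label{lem:hit}
Let $b,b'\in\Lb^2$ with $b'\ge-b_0$ for a constant $b_0\ge0$. Put $g:=|b-b'|$, and let $\varrho\le T$ be a stopping time. There is $C=C(b_0)$ such that, for each $t$,
\[
\E_t\int_t^T\big|\one_{\{s<\tau_t\}}-\one_{\{s<\tau'_t\}}\big|\one_{\{s<\varrho\}}K_{t,s}\,ds\le C\big(\cK g(t)+\cP_b(g\one_{[0,\varrho)})(t)\big).
\]
\end{lemma}

\begin{proof}
Let $Y:=Z-X$. We first show that, for stopping times $\varsigma\le\varsigma_1\le T$ between which $A$ is constant,
\begin{equation}\label{eq:lyap}
\E_\varsigma\int_\varsigma^{\varsigma_1}K_{\varsigma,s}\,ds\le CY(\varsigma)+C\,\E_\varsigma\int_\varsigma^{\varsigma_1}K_{\varsigma,s}(b+b_0)^-ds.
\end{equation}
Put $z:=\frac12\min Z$, $\varsigma_2:=\inf\{s\ge\varsigma;\ Y(s)\ge z\}\wedge\varsigma_1$ and $\phi(y):=1-e^{-\lambda y}$. On $[\varsigma,\varsigma_2)$ we have $z\le X\le\bar Z$. For $\lambda=\lambda(b_0)$ large, the drift of $K_{\varsigma,s}\phi(Y(s))$ there is
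\[
K_{\varsigma,s}\Big[\phi'(Y)\Big(\dot Z-b+(\delta-\sigma^2)X-\tfrac12\lambda\sigma^2X^2\Big)-\delta\phi(Y)\Big]\le \lambda K_{\varsigma,s}\big[(b+b_0)^--e^{-\lambda z}\big].
\]
As $\phi(y)\le\lambda y$, the right side of \eqref{eq:lyap} bounds both $\E_\varsigma\int_\varsigma^{\varsigma_2}K_{\varsigma,s}ds$ and $\E_\varsigma[K_{\varsigma,\varsigma_2}\phi(Y(\varsigma_2))]$. Moreover,
\[
\E_{\varsigma_2}\int_{\varsigma_2}^{\varsigma_1}K_{\varsigma,s}\,ds\le TK_{\varsigma,\varsigma_2}\one_{\{\varsigma_2<\varsigma_1\}}\le \frac{T}{\phi(z)}K_{\varsigma,\varsigma_2}\phi(Y(\varsigma_2)).
\]
This proves \eqref{eq:lyap}.

We may assume $\varrho\ge t$. Let $\varsigma:=\tau_t\wedge\tau'_t\wedge\varrho$. On $\{\varsigma<\tau_t\wedge\varrho\}$ we have $X'(\varsigma)=Z(\varsigma)$, and we apply \eqref{eq:lyap} with $\varsigma_1=\tau_t\wedge\varrho$, using $(b+b_0)^-\le g$. On $\{\varsigma<\tau'_t\wedge\varrho\}$ we apply it to $X'$, using $(b'+b_0)^-=0$. The left side in the lemma is thus at most
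\[
C\,\E_t\big[K_{t,\varsigma}|X-X'|(\varsigma)\big]+C\,\cP_b(g\one_{[0,\varrho)})(t).
\]
By \eqref{eq:lip},
\[
K_{t,\varsigma}|X-X'|(\varsigma)\le K_{t,\varsigma}^2\,\cK g(t)+\int_t^\varsigma K_{t,l}K_{l,\varsigma}^2\,g(l)\,dl.
\]
The claim follows because $\E_l\sup_{s\ge l}K_{l,s}^2\le C$, $\{l<\varsigma\}\in\F_l$ and $\varsigma\le\tau_t\wedge\varrho$.
\end{proof}

\begin{corollary}\label{cor:hit}
Let $b,b',\varrho$ be as in Lemma~\ref{lem:hit}. With $C=C(b_0)$, the following hold.
\begin{itemize}
\item[{\rm(a)}] $\|X[b'+\psi]-X[b']-\cD_{b'}\psi\|_1\le C\|\psi\|_2^2$ for all $\psi\in\Lb^2$.
\item[{\rm(b)}] Suppose that $\cD_b1\le\Lambda$ on $[0,\varrho)$ for a constant $\Lambda$, and that $f\in\Lb^1$ and $f'\in\Lb^\infty$ vanish on $[\varrho,T]$. Then
\[
\|\cP_bf-\cP_{b'}f'\|_1\le\Lambda\|f-f'\|_1+C(1+\Lambda)\|f'\|_\infty\|b-b'\|_1.
\]
\end{itemize}
\end{corollary}

\begin{proof}
(a) By Lemma~\ref{lem:der}(b) and dominated convergence, $\lambda\mapsto X[b'+\lambda\psi]$ is differentiable in $\Lb^1$, with derivative $\cD_{b'+\lambda\psi}\psi$. For $\lambda\in[0,1]$, Lemma~\ref{lem:hit} with $\varrho=T$ gives
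\[
\|\cD_{b'+\lambda\psi}\psi-\cD_{b'}\psi\|_1\le C\langle|\psi|,\cK|\psi|+\cK^*|\psi|\rangle\le C\|\psi\|_2^2.
\]
Now use the mean value inequality.

(b) If $\psi$ vanishes on $[\varrho,T]$, then $\|\cP_b\psi\|_1\le\langle|\psi|,\cD_b1\rangle\le\Lambda\|\psi\|_1$. This bounds $\cP_b(f-f')$. Together with Lemma~\ref{lem:hit}, it also bounds $(\cP_b-\cP_{b'})f'$.
\end{proof}

\subsection{Nash Equilibrium for Finite $n$ Followers}

A \emph{policy of size $R$} is a progressively measurable random field $\pi(t,x)$, $0\le x\le Z(t)$, such that
\[
|\pi|\le R,\qquad|\pi(t,x)-\pi(t,x')|\le R(T-t)^{-1/2}|x-x'|.
\]
A policy only serves to generate the process $u$, which stays fixed under deviations. In this subsection constants may depend on $R$.

\begin{theorem}\label{thm:Nash}
For each $R>0$ there are $n_R$ and $C$ with the following property. For $n\ge n_R$, on any basis and for any policy $\pi$ of size $R$, there is exactly one Nash pair $(u,\q)$ with $u(t)=\pi(t,X(t))$. It satisfies
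\begin{equation}\label{eq:FOC}
r_i=\mu_n\cP_b(uq_i),\qquad |r_i|\le C/n\le m/2,\qquad i=1,\dots,n.
\end{equation}
A deviation from $q_i$ to $q_i+h$ lowers $J_i$ by at least $\frac m2\|h\|_2^2$. In particular, every $u$ with $|u|\le R$ has a unique Nash equilibrium.
\end{theorem}

By \eqref{eq:FOC}, a region accounts for its effect on future prices until the next time the cap binds. We call a pair \emph{$R$-regular} if $|u|\le R$ and $\max_i|r_i|\le m/2$. By Lemma~\ref{lem:der}(c), such a pair has $X>0$, and $q_i$, $b$ and $\cD_b1$ are bounded by $C$. The proof of the theorem needs one more estimate.

\begin{lemma}\label{lem:stab}
Let $(u,\q)$ and $(u',\q')$ have nonnegative states. Suppose that $|u'|\le R$ and $|u-u'|\le R(T-t)^{-1/2}|X-X'|+\varphi$ with $\varphi\in\Lb^1$. Then
\[
\sup_t\E|X-X'|(t)+\|u-u'\|_1+\|b-b'\|_1+\max_i\|q_i-q_i'\|_1\le C\big(\|\varphi\|_1+\max_i\|r_i-r_i'\|_1\big).
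\]
\end{lemma}

\begin{proof}
We have $2c_i|q_i-q_i'|\le\bar Z|u-u'|+R|X-X'|+|r_i-r_i'|$. By \eqref{eq:lip},
\[
\E|X-X'|(s)\le\E\int_0^s|b-b'|\,dt\le C\int_0^s\frac{\E|X-X'|(t)}{\sqrt{T-t}}\,dt+C\big(\|\varphi\|_1+\max_i\|r_i-r'_i\|_1\big).
\]
Gronwall's lemma bounds the first term in the statement, and the other bounds follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:Nash}]
\emph{Step 1: solving \eqref{eq:FOC}.} The progressively measurable $r=(r_1,\dots,r_n)$ with $\max_i|r_i|\le m/2$ form a complete metric space under $\max_i\|r_i-r_i'\|_1$. For such $r$, consider the equation
\[
X=X[\alpha+\bar r+\beta\pi(\cdot,X^+)X^+].
\]
By \eqref{eq:lip}, pathwise Picard iteration gives a unique solution. It is positive, by \eqref{eq:min} with $\kappa=-\beta\pi(\cdot,X^+)\one_{\{X>0\}}$. Put $u:=\pi(\cdot,X)$ and $q_i:=(a_i+uX+r_i)/(2c_i)$. This is an $R$-regular pair with state $X$ and residuals $r$.

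Define $\mathcal T(r)_i:=\mu_n\cP_b(uq_i)$. Then $|\mathcal T(r)_i|\le C/n$. By Corollary~\ref{cor:hit}(b) with $\varrho=T$ and Lemma~\ref{lem:stab} with $\varphi=0$, the map $\mathcal T$ is Lipschitz with constant $C/n$. For large $n$ it has a unique fixed point.

\emph{Step 2: the fixed point is a Nash equilibrium.} Let $h\in\Lb^2$. Since $\langle r_i,h\rangle=\langle uq_i,\mu_n\cD_bh\rangle$, the gain \eqref{eq:gain} equals
\[
-c_i\|h\|_2^2+\langle u\Delta,h\rangle+\langle uq_i,\Delta-\mu_n\cD_bh\rangle\le\Big(-m+\frac Cn+\frac C{n^2}\Big)\|h\|_2^2,
\]
by \eqref{eq:lip} and Corollary~\ref{cor:hit}(a). For large $n$ this is at most $-\frac m2\|h\|_2^2$.

\emph{Step 3: uniqueness.} Let $(u,\q)$ be a Nash pair with $u=\pi(\cdot,X)$. As $u$ is bounded, every deviation in $\Lb^2$ is allowed. Replace $h$ by $\lambda h$ in \eqref{eq:gain} and differentiate at $\lambda=0$, using Lemma~\ref{lem:der}(b). This gives $r_i=\mu_n\cP_b(uq_i)$, and so
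\[
|q_i|\le Q+\frac{\mu_nR}{2m}\cK^*|q_i|,\qquad Q:=\frac{M+R\bar Z}{2m}.
\]
For large $n$, the positive operator on the right has norm at most $1/2$ on both $\Lb^2$ and $\Lb^\infty$. Iteration gives $|q_i|\le2Q$. Hence $|r_i|\le C/n\le m/2$, and $r$ is the fixed point of $\mathcal T$.
\end{proof}

\section{The Leader's Optimal Control Problem against Nash Followers}\label{sec:leader}

We now minimize $J_0$ over Nash pairs. The value function against price-taking regions serves as a reference.

\subsection{The Mean Field Value Function and HJB Equation}

Along the cap $Z$, the HJB equation of \citet{BLWZ26} reads
\begin{equation}\label{eq:HJB}
\begin{cases}
\displaystyle\pa_tV+(\alpha-\delta x)\pa_xV+\tfrac12\sigma^2x^2\pa_{xx}V-\frac{\beta^2x^2}{4\cp}(\pa_xV)^2=0,\qquad t<T,\ \ 0<x\le Z(t),\\[0.5em]
\pa_xV(t,Z(t))=\ca,\qquad V(T,x)=\ce x.
\end{cases}
\end{equation}
We need bounds that hold up to the degenerate boundary $x=0$ and near the corner $(T,Z(T))$. They are proved in Appendix~\ref{app}.

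\begin{proposition}\label{prop:V}
Problem \eqref{eq:HJB} has a solution $V$ that is continuous on $\{t\le T,\ 0\le x\le Z(t)\}$, is of class $C^{1,2}$ on $\{t<T,\ 0<x\le Z(t)\}$, and satisfies $0\le\pa_xV\le\max(\ca,\ce)$ and $|\pa_{xx}V|\le C(T-t)^{-1/2}$.
\end{proposition}

In particular, $\pa_xV(t,\cdot)$ extends continuously to $x=0$. The mean field feedback is
\[
u^*(t,x):=-\frac{\beta x}{2\cp}\pa_xV(t,x).
\]
For a pair with nonnegative state we write $v(t):=u(t)-u^*(t,X(t))$.

\begin{lemma}\label{lem:ver}
Every pair $(u,\q)\in(\Lb^2)^{n+1}$ with $X\ge0$ satisfies
\begin{equation}\label{eq:ver}
J_0(u;\q)=V(0,x_0)+\cp\|v\|_2^2+\langle\pa_xV(\cdot,X),\bar r\rangle.
\end{equation}
\end{lemma}

\begin{proof}
For $\lambda\in(0,1)$, the process $X_\lambda:=(1-\lambda)X+\lambda Z$ takes values in $[\lambda Z,Z]$ and equals $Z$ whenever $X$ does. Apply It\^o's formula to $V(t,X_\lambda(t))$ on $[0,T']$ with $T'<T$. Eliminate $\pa_tV$ by \eqref{eq:HJB} and take expectations. Proposition~\ref{prop:V} allows us to let $\lambda\to0$ and then $T'\to T$. By \eqref{eq:b}, and since $\beta x\pa_xV=-2\cp u^*$,
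\[
\E[\ce X(T)+\ca A(T)]=V(0,x_0)+\E\int_0^T\big(\cp(u^*)^2-2\cp uu^*+\bar r\,\pa_xV\big)dt,
\]
with $u^*$ and $\pa_xV$ evaluated at $(t,X(t))$. Add $\cp\|u\|_2^2$.
\end{proof}

For zero residuals, \eqref{eq:ver} is minimized by $v=0$. This is the equilibrium of \citet{BLWZ26}, and we denote its state, drift and outputs by $X^*$, $b^*$ and $q_i^*$.

\subsection{Comparison of Nash Pairs}

By Proposition~\ref{prop:V}, there is a constant $R_*$ such that $u^*(t,x)+v'(t)$ is a policy of size $R_*$ whenever $v'$ is progressively measurable and $|v'|\le1$. For large $n$, Theorem~\ref{thm:Nash} then provides a Nash pair $(u',\q')$, which we say is \emph{generated by $v'$}.

\begin{proposition}\label{prop:comp}
Let $n$ be large. Let $(u,\q)$ be any Nash pair, and let $(u',\q')$ be generated by some $v'$ with $|v'|\le1$. Then, for a constant $C_0$,
\[
\Big|J_0(u;\q)-J_0(u';\q')-\cp\big(\|v\|_2^2-\|v'\|_2^2\big)\Big|\le\frac{C_0}n\|v-v'\|_1+\frac{C_0}{\sqrt n}\big\|v\one_{\{|v|>1\}}\big\|_2^2.
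\]
\end{proposition}

Here $u$ is only square-integrable, so $\cP_b(uq_i)$ may be undefined. The following auxiliary result replaces \eqref{eq:FOC}.

\begin{lemma}\label{lem:unb}
Let $n$ be large, let $(u,\q)$ be a Nash pair, and let $S>\|v\one_{\{|v|>1\}}\|_2^2$. There is a stopping time $\varrho\le T$ with $\Pb(\varrho<T)\le S$ such that, for all $i$,
\[
|r_i|\le m/2\ \text{ and }\ \cD_b1\le C\ \text{ on }[0,\varrho),\qquad
\big\|r_i-\mu_n\cP_b(uq_i\one_{[0,\varrho)})\big\|_1\le CS/\sqrt n.
\]
\end{lemma}

\begin{proof}
Let $N$ be the c\`adl\`ag martingale $N(t):=\E_t\int_0^Tv^2\one_{\{|v|>1\}}ds$, so that $\E N(t)<S$. In Steps 1--3, $\varsigma\le T$ is any stopping time.

\emph{Step 1: stopping production.} On an event in $\F_\varsigma$, region $i$ may produce nothing after $\varsigma$. This does not change its earlier profit, so $\E_\varsigma\int_\varsigma^T((a_i+uX)q_i-c_iq_i^2)ds\ge0$. Since $0\le X\le\bar Z$ and $u^2\le C+2v^2\one_{\{|v|>1\}}$, we get
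\begin{equation}\label{eq:quit}
\E_\varsigma\int_\varsigma^T(u^2+q_i^2+r_i^2)\,ds\le C(1+N(\varsigma)).
\end{equation}

\emph{Step 2: a damping rate.} Let $\varsigma_1:=\inf\{s\ge\varsigma;\ K_{\varsigma,s}\ge\sqrt n\}\wedge T$. The fourth moment of $\sup_sK_{\varsigma,s}$ gives $\Pb(\varsigma_1<T|\F_\varsigma)\le Cn^{-2}$. After $\varsigma_1$, let $\rho$ solve
\[
d\rho=\frac{3\sigma^2}{2\rho}\,ds-\sigma\,dW,\qquad\rho(\varsigma_1)=1.
\]
Then $\rho/\sigma$ is a Bessel process of dimension four. So $\rho>0$, and $\rho^{-2}$ is a positive local martingale, hence a supermartingale. Put $\kappa:=3\sigma^2/(2\rho)$ after $\varsigma_1$ and $\kappa:=0$ before. Let $\Gamma(s):=K^\kappa_{\varsigma,s\vee\varsigma}$. We have $\Gamma\le\sqrt n$ before $\varsigma_1$ and $\Gamma\le\sqrt n\,e^{1-\rho}$ afterwards. Therefore $\Gamma\le e\sqrt n$ and $\E_\varsigma\int_\varsigma^T\kappa^2\Gamma^2ds\le C/n$. By \eqref{eq:quit} and the Cauchy--Schwarz inequality,
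\begin{equation}\label{eq:tail}
\E_\varsigma\int_\varsigma^T\Gamma\,\big(\mu_n|uq_i|+\kappa|r_i|\big)\,ds\le\frac C{\sqrt n}(1+N(\varsigma)).
\end{equation}

\emph{Step 3: a damped first-order condition.} Let $\psi\in\Lb^\infty$ be such that $\cK^\kappa|\psi|$ is at most a constant multiple of $\Gamma$. Take $X^\lambda$ from Lemma~\ref{lem:der}(b), and put $h:=(\lambda\psi-\kappa(X^\lambda-X))/\mu_n$. The deviation $q_i+h$ has state $X^\lambda$. For fixed $n$, both $\|h\|_2$ and $\|X^\lambda-X\|_\infty$ are $O(|\lambda|)$, so this deviation is allowed. Divide \eqref{eq:gain} by $\lambda$ and let $\lambda\to0$ from both sides. Dominated convergence gives
\begin{equation}\label{eq:damp}
\langle r_i,\psi\rangle=\langle\mu_nuq_i+\kappa r_i,\ \cD_b^\kappa\psi\rangle.
\end{equation}

\emph{Step 4: a pointwise bound.} Let $t<T$ be a Lebesgue point of the map $t\mapsto r_i(t)\in L^2(\Pb)$, and let $B\in\F_t$. Take $\varsigma=t$ and $\psi:=\eta^{-1}\one_B\one_{[t,t+\eta]}\Gamma\sgn r_i$. Then $\cK^\kappa|\psi|\le\one_B\one_{[t,T]}\Gamma$. By \eqref{eq:damp} and \eqref{eq:tail},
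\[
\E\Big[\one_B\frac1\eta\int_t^{t+\eta}\Gamma|r_i|\,ds\Big]\le\frac C{\sqrt n}\E[\one_B(1+N(t))].
\]
As $\eta\to0$, the left side tends to $\E[\one_B|r_i(t)|]$. Hence
\begin{equation}\label{eq:point}
|r_i|\le Cn^{-1/2}(1+N).
\end{equation}

\emph{Step 5: conclusion.} Let $\varrho:=\inf\{t;\ N(t)>1\text{ or }\cK1(t)>L\}\wedge T$. By Doob's inequality, $\Pb(\sup N>1)<S$. We can therefore choose $L$ so large that $\Pb(\varrho<T)\le S$. For $t<\varrho$ we have $\int_0^tv^2\one_{\{|v|>1\}}ds\le N(t)\le1$, so $\int_0^\varrho|u|ds\le C$. By \eqref{eq:point}, $\max_i|r_i|\le m/2$ on $[0,\varrho)$ for large $n$. Lemma~\ref{lem:der}(c) gives $\cD_b1\le C$ on $[0,\varrho]$, with $C$ independent of $L$.

Hence $\tilde r_i:=\mu_n\cP_b(uq_i\one_{[0,\varrho)})$ lies in $\Lb^1$, and it vanishes on $[\varrho,T]$. Apply \eqref{eq:damp} with $\varsigma=\varrho$ and $\psi:=\one_{[0,\varrho)}\sgn(r_i-\tilde r_i)$, for which $\cK^\kappa|\psi|\le L\Gamma$. The interval $[0,\varrho)$ contributes $\langle\tilde r_i,\psi\rangle$ to the right side. On $[\varrho,T]$ we have $|\cD^\kappa_b\psi|\le\Gamma\,\cD_b1(\varrho)\le C\Gamma$. So by \eqref{eq:tail},
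\[
\E\int_0^\varrho|r_i-\tilde r_i|\,dt\le\frac C{\sqrt n}\E\big[(1+N(\varrho))\one_{\{\varrho<T\}}\big]\le\frac{2CS}{\sqrt n}.
\]
Finally, $\E[(1+N(t))\one_{\{\varrho\le t\}}]\le2S$ for $t<T$. Thus \eqref{eq:point} gives $\E\int_\varrho^T|r_i|dt\le CS/\sqrt n$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:comp}}

\begin{proof}
Take $S$ and $\varrho$ as in Lemma~\ref{lem:unb}. Put $d_v:=\|v-v'\|_1$ and $d_r:=\max_i\|r_i-r_i'\|_1$. Lemma~\ref{lem:stab} applies with $\varphi=|v-v'|$, so every distance listed there is at most $C(d_v+d_r)$. On $[0,\varrho)$ we have $|u|+|q_i|\le C(1+|v|)$, and hence
\[
|uq_i-u'q_i'|\le C\big(|u-u'|+|q_i-q_i'|+v^2\one_{\{|v|>1\}}\big).
\]
Since $(u',\q')$ is $R_*$-regular, $\|\cP_{b'}(u'q_i'\one_{[\varrho,T]})\|_1\le C\,\Pb(\varrho<T)\le CS$. Now Lemma~\ref{lem:unb}, \eqref{eq:FOC} for $(u',\q')$ and Corollary~\ref{cor:hit}(b) give
\[
d_r\le\frac{CS}{\sqrt n}+\frac Cn(d_v+d_r+S).
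\]
For large $n$ it follows that $d_r\le Cd_v/n+CS/\sqrt n$. By Proposition~\ref{prop:V} and the bound $|\bar r'|\le C/n$,
\[
\big|\langle\pa_xV(\cdot,X),\bar r\rangle-\langle\pa_xV(\cdot,X'),\bar r'\rangle\big|\le Cd_r+\frac Cn\int_0^T\frac{\E|X-X'|(t)}{\sqrt{T-t}}\,dt\le\frac{Cd_v}n+\frac{CS}{\sqrt n}.
\]
Apply \eqref{eq:ver} to both pairs, and let $S$ decrease to $\|v\one_{\{|v|>1\}}\|_2^2$.
\end{proof}

\subsection{Exact Stackelberg Equilibrium}

We can now state and prove the main result.

\begin{theorem}\label{thm:main}
There are constants $n_0$ and $C$ such that the following hold for all $n\ge n_0$ and all types in $[m,M]^2$.
\begin{itemize}
\item[{\rm(i)}] There is a basis on which the game has an exact Stackelberg equilibrium.
\item[{\rm(ii)}] On any basis, every exact Stackelberg equilibrium $(u,\q)$ satisfies
\[
|u(t)-u^*(t,X(t))|+\max_i\Big|q_i(t)-\frac{a_i+u(t)X(t)}{2c_i}\Big|\le\frac Cn\qquad\text{a.e.},
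\]
and $\q$ is the only Nash equilibrium for $u$.
\item[{\rm(iii)}] On any basis, the unique Nash pair $(u^\circ,\q^\circ)$ with $u^\circ(t)=u^*(t,X^\circ(t))$ is a $(0,Cn^{-2})$-Stackelberg equilibrium. Moreover,
\begin{equation}\label{eq:exp}
\Big|\cV_n-V(0,x_0)-\frac{\mu^2}{n^2}\sum_{i=1}^n\frac1{2c_i}\Big\langle\pa_xV(\cdot,X^*),\ \cP_{b^*}\big(u^*(\cdot,X^*)q_i^*\big)\Big\rangle\Big|\le\frac C{n^2}.
\end{equation}
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Step 1: truncation, and proof of (ii).} Let $\ell:=(C_0+1)/(2\cp)$. Take $n$ so large that $\ell/n\le1/2$ and $C_0/\sqrt n\le\cp/4$. Given a Nash pair $(u,\q)$, let $v'$ be the projection of $v$ onto $[-\ell/n,\ell/n]$. Then
\[
v^2-(v')^2=\frac{2\ell}n|v-v'|+|v-v'|^2\ge\frac{2\ell}n|v-v'|+\frac14v^2\one_{\{|v|>1\}}.
\]
By Proposition~\ref{prop:comp}, the Nash pair generated by $v'$ satisfies
\begin{equation}\label{eq:trunc}
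J_0(u';\q')\le J_0(u;\q)-\frac1n\|v-v'\|_1.
\end{equation}
An exact equilibrium therefore has $|v|\le\ell/n$. In particular $|u|\le R_*$, and Theorem~\ref{thm:Nash} gives the rest of (ii).

\emph{Step 2: proof of (iii).} By \eqref{eq:trunc}, $\cV_n$ is the infimum over Nash pairs with $|v|\le\ell/n$. For these, Proposition~\ref{prop:comp} with $v'=0$ gives $J_0(u;\q)\ge J_0(u^\circ;\q^\circ)-C_0\ell T/n^2$. This is the first claim. By \eqref{eq:ver} and \eqref{eq:FOC},
\[
J_0(u^\circ;\q^\circ)=V(0,x_0)+\mu_n^2\sum_i\frac1{2c_i}\big\langle\pa_xV(\cdot,X^\circ),\cP_{b^\circ}(u^\circ q_i^\circ)\big\rangle.
\]
This pair and the mean field pair are both $R_*$-regular and use the same policy, and their residuals differ by at most $C/n$. By Lemma~\ref{lem:stab}, Corollary~\ref{cor:hit}(b) and Proposition~\ref{prop:V}, each bracket differs from the one in \eqref{eq:exp} by at most $C/n$. This proves \eqref{eq:exp}.

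\emph{Step 3: a minimizing sequence for (i).} Fix $n$, and let $\underline\cV\ge0$ be the infimum of $\cV_n$ over all bases. By \eqref{eq:trunc}, there are $R_*$-regular Nash pairs $(u_k,\q_k)$, on bases with Brownian motions $W_k$, whose costs tend to $\underline\cV$. Put $w_k:=u_k^2$ and
\[
\Theta_k:=\Big(W_k,\int_0^\cdot u_k\,dt,\int_0^\cdot w_k\,dt,\int_0^\cdot r_{k,1}\,dt,\dots,\int_0^\cdot r_{k,n}\,dt\Big).
\]
The integrands are uniformly bounded, so the laws of the $\Theta_k$ are tight. Passing to a subsequence and using Skorokhod's representation, we may assume that $\Theta_k\to\Theta$ uniformly, a.s. The limit has the same form, with components given by $W,u,w,r_1,\dots,r_n$. We have $|r_i|\le m/2$ and, by Jensen's inequality, $u^2\le w\le R_*^2$.

Let $\mathbb F$ be the usual augmentation of the filtration of $\Theta$. Independence of the increments of $W_k$ from the past of $\Theta_k$ passes to the limit, so $W$ is an $\mathbb F$-Brownian motion. This is our basis. Taking left derivatives, we may assume that $u,w,r_i$ are progressively measurable.

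Define $X$ by \eqref{eq:min} with $\kappa=-\beta u$ and $f=\alpha+\bar r$, and put $q_i:=(a_i+uX+r_i)/(2c_i)$. Then $(u,\q)$ is an $R_*$-regular pair with state $X$. On almost every path, $u_k,w_k,r_{k,i}$ converge weak-$*$ in $L^\infty(0,T)$. Hence \eqref{eq:min} gives $X_k\to X$ uniformly. Taking expectations in \eqref{eq:X} shows that
\begin{equation}\label{eq:cost}
J_0(u;\q)=\cp\|u\|_2^2+\E\Big[\ca x_0+\ca\int_0^T(b-\delta X)\,dt+(\ce-\ca)X(T)\Big],
\end{equation}
and likewise for each $k$. By bounded convergence,
\begin{equation}\label{eq:limit}
\underline\cV=J_0(u;\q)+\cp\|w-u^2\|_1.
\end{equation}

\emph{Step 4: the limit of the first-order conditions.} For each $t$ we have $\tau_{k,t}\to\tau_t$ a.s. Indeed, uniform convergence gives $\liminf_k\tau_{k,t}\ge\tau_t$. If $s>\tau_t$, then Lemma~\ref{lem:der}(a) and \eqref{eq:voc} give $X(s)<K^\kappa_{t,s}X(t)+\int_t^sK^\kappa_{l,s}f\,dl$. The corresponding strict inequality holds for large $k$. Hence $A_k(s)>A_k(t)$, and so $\tau_{k,t}\le s$.

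The right side of \eqref{eq:FOC} contains the product $ur_i$, which we eliminate before taking weak limits. Put
\[
g_i:=\frac{\mu_nu}{2c_i},\qquad f_i:=\frac{\mu_n(a_iu+wX)}{2c_i},\qquad \Xi_i(t):=\int_t^{\tau_t}K_{t,s}\,e^{\int_t^sg_i\,dl}f_i(s)\,ds,
\]
and define $\Xi_{k,i}$ in the same way. Since $\tau_l=\tau_t$ for $t\le l<\tau_t$, Fubini's theorem shows that $y(t)=\E_t\Xi_i(t)$ solves $y=\cP_b(f_i+g_iy)$. For large $n$ we have $T\|g_i\|_\infty<1$, so this is the only bounded solution.

For the $k$-th pair $w_k=u_k^2$, and this equation is \eqref{eq:FOC}. Thus $r_{k,i}(t)=\E_t\Xi_{k,i}(t)$ on its original basis. Consequently, for $t_1<t_2$ and bounded continuous $F$,
\[
\E\Big[F(\Theta_k(\cdot\wedge t_1))\int_{t_1}^{t_2}(r_{k,i}-\Xi_{k,i})\,dt\Big]=0.
\]
This identity depends only on the law of $\Theta_k$. The variables $\Xi_{k,i}(t)$ are uniformly bounded in $L^2(\Pb)$ and converge a.s. to $\Xi_i(t)$, so the identity passes to the limit. The processes $F(\Theta(\cdot\wedge t_1))\one_{(t_1,t_2]}$ span a dense subspace of $\Lb^2$. Hence $r_i(t)=\E_t\Xi_i(t)$ a.e., which gives
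\begin{equation}\label{eq:relaxed}
r_i=\mu_n\cP_b\Big(uq_i+\frac{(w-u^2)X}{2c_i}\Big).
\end{equation}

\emph{Step 5: removing the relaxation.} Let $\q'$ be the Nash equilibrium for $u$ on the new basis, and put $d_r:=\max_i\|r_i-r_i'\|_1$. Compare \eqref{eq:relaxed} with \eqref{eq:FOC}, using Corollary~\ref{cor:hit}(b) and Lemma~\ref{lem:stab}. This gives $d_r\le\frac Cn(d_r+\|w-u^2\|_1)$, so $d_r\le\frac Cn\|w-u^2\|_1$ for large $n$. By \eqref{eq:cost}, Lemma~\ref{lem:stab} and \eqref{eq:limit},
\[
J_0(u;\q')\le J_0(u;\q)+Cd_r\le\underline\cV-\Big(\cp-\frac Cn\Big)\|w-u^2\|_1\le\underline\cV\le\cV_n.
\]
Thus $(u,\q')$ is an exact Stackelberg equilibrium.
\end{proof}

Definition~2.2 of \citet{BLWZ26} asks for a response to every admissible strategy of the leader. Take her admissible set to be $\{|u|\le R\}$ with any $R\ge R_*$, and let $n\ge\max(n_0,n_R)$. Theorem~\ref{thm:Nash} supplies an exact response to every such $u$. If the followers' balls are large enough to contain these bounded responses, then (i) and (iii) give a $(0,0)$- and a $(0,Cn^{-2})$-equilibrium in the sense of that definition.

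Since $\pa_xV\ge0$ and $u^*\le0$, the correction to $V(0,x_0)$ in \eqref{eq:exp} is nonpositive whenever the mean field outputs are nonnegative. In that case, to first order, the regions' strategic behavior does not raise the regulator's cost.

\section{Sharp Error of the Price-Taking Profile}\label{sec:sharp}

This section returns to the profile of \citet{BLWZ26}, on an arbitrary basis and for all $n\ge1$. For $u\in\Lb^2$, let $\q$ be the profile with zero residuals. By \eqref{eq:min} it is well defined, and $0<X\le\bar Z$. Let $\epsilon_n(u)$ be the supremum of the gain \eqref{eq:gain} over all $i$ and all $h\in\Lb^2$ that keep the state nonnegative.

\begin{theorem}\label{thm:sharp}
\begin{itemize}
\item[{\rm(i)}] With $\Upsilon:=\int_0^T(1+u^2)dt$, we have $\epsilon_n(u)\le C\,\E[\min(\Upsilon,\Upsilon^2/n^2)]$. In particular, $\epsilon_n(u)\to0$ for each $u\in\Lb^2$.
\item[{\rm(ii)}] Let $p\ge2$ and $L>0$. There is $C=C(p,L)$ such that
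\[
C^{-1}n^{-\min(p-2,2)}\le\sup\Big\{\epsilon_n(u);\ \E\Big[\Big(\int_0^Tu^2dt\Big)^{p/2}\Big]\le L\Big\}\le Cn^{-\min(p-2,2)}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
(i) Since $|\Delta|\le\bar Z$, we have $|u\Delta h|\le\frac m2h^2+Cu^2|\Delta|$. Also $|uq_i|\le C(1+u^2)$. The gain is therefore at most $-\frac m2\|h\|_2^2+C\,\E[\Upsilon\sup_s|\Delta(s)|]$. By \eqref{eq:lip}, $\sup_s|\Delta(s)|\le\mu_n\int_0^T|h(t)|\sup_{s\ge t}K_{t,s}\,dt$, and the right side has $L^2(\Pb)$-norm at most $C\|h\|_2/n$. Hence
\[
\E\big[\Upsilon\sup_s|\Delta(s)|\big]\le\bar Z\,\E\big[\Upsilon\one_{\{\Upsilon>n^2\}}\big]+\frac Cn\|h\|_2\,\E\big[\Upsilon^2\one_{\{\Upsilon\le n^2\}}\big]^{1/2}.
\]
Maximizing over $\|h\|_2$ proves the bound. The limit follows by dominated convergence.

(ii) For $2\le p\le4$ we have $\min(\Upsilon,\Upsilon^2/n^2)\le\Upsilon^{p/2}n^{2-p}$, so (i) gives the upper bound. For $p>4$ use the case $p=4$.

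For the lower bound, put $\chi:=\one_{[T/2,T]}$, $X^0:=X[\alpha]$ and
\[
\zeta:=\int_{T/2}^TX^0\,\big(X[\alpha+\mu\chi]-X^0\big)\,ds\ge0.
\]
By \eqref{eq:min}, the integrand is positive at any $s>T/2$ with $X^0(s)<Z(s)$. This event has positive probability, because $X^0(s)\le K_{0,s}x_0+\alpha\cK1(s)$. So $\E\zeta>0$. As $\E\zeta$ is continuous in $\alpha$, we have $\E\zeta\ge c_0$ for a constant $c_0>0$. Given an integer $j\ge1$, use $W(T/2)$ to split $\Omega$ into $j$ events of probability $1/j$. One of them, $B$, satisfies $\E[\one_B\zeta]\ge c_0/j$.

For $H>0$ and $\lambda\in(0,1]$, consider the oscillating strategies and the deviation
\[
u_k(t):=H\one_B\chi(t)\sgn\sin(kt),\qquad h:=\lambda n\one_B\chi.
\]
Since $h\ge0$, the state stays positive. As $k\to\infty$, $\int_0^\cdot u_kdt\to0$ uniformly. By \eqref{eq:min}, $X_k\to X^0$ uniformly. So $b_k\to\alpha$ weak-$*$, and $\Delta_k\to\one_B(X[\alpha+\lambda\mu\chi]-X^0)$ uniformly. In \eqref{eq:gain}, the terms that are linear in $u_k$ vanish in the limit, while $u_k^2=H^2\one_B\chi$. By concavity of $b\mapsto X[b]$,
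\[
\liminf_{k\to\infty}\epsilon_n(u_k)\ge\frac1j\Big(\frac{c_0H^2\lambda}{2M}-\frac{MTn^2\lambda^2}2\Big).
\]
Choose $H^2:=2M^2Tn^2\lambda/c_0$ and $j:=\lceil C'H^p\rceil$ with $C'\ge(T/2)^{p/2}/L$. Then each $u_k$ satisfies the moment constraint, and the right side equals $MTn^2\lambda^2/(2j)$. This has order $n^{2-p}$ for $\lambda=1$, and order $n^{-2}$ for $\lambda=n^{-2}$.
\end{proof}

In this construction $\|u_k\|_2^2+\|h\|_2^2\le C/C'$. By enlarging $C'$, we can keep the deviating output as close to $a_i/(2c_i)$ in $\Lb^2$ as we wish. The lower bound therefore persists when the followers are confined to a fixed ball of radius greater than $M\sqrt T/(2m)$.

\appendix

\section{Proof of Proposition~\ref{prop:V}}\label{app}

We use two facts on linear uniformly parabolic equations with Lipschitz coefficients and Robin boundary conditions with Lipschitz coefficients \citep[Theorem IV.5.3 and \S IV.10]{LSU68}. First, on a bounded cylinder, smooth terminal data that satisfy the boundary conditions give a solution in the parabolic H\"older class $C^{1+1/4,\,2+1/2}$. Second, this H\"older norm on a smaller cylinder is controlled by the supremum norm on a larger one, plus the H\"older norms of the terminal and Robin data that the larger cylinder meets. We call the second fact the local estimate.

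\begin{proof}
\emph{Step 1: approximation.} Let $\gamma:=\beta^2/(2\cp\sigma^2)$. The substitution $\Psi=e^{-\gamma V}$ turns \eqref{eq:HJB} into
\begin{equation}\label{eq:Psi}
\pa_t\Psi+(\alpha-\delta x)\pa_x\Psi+\tfrac12\sigma^2x^2\pa_{xx}\Psi=0,\qquad \pa_x\Psi=-\gamma\ca\Psi\ \text{ at }x=Z(t).
\end{equation}
In the variable $y=x/Z(t)$, the domain is a cylinder and the coefficients are Lipschitz. For $k\ge8$, choose a smooth $g_k$ such that $g_k(x)=\ce x$ for $x\le(1-1/k)Z(T)$, $g_k'$ lies between $\ca$ and $\ce$, and $g_k'(Z(T))=\ca$. Let $\Psi_k$ solve \eqref{eq:Psi} on $1/k\le y\le1$, with $\pa_x\Psi_k=-\gamma\ce\Psi_k$ at $y=1/k$ and $\Psi_k(T,\cdot)=e^{-\gamma g_k}$. It is positive, by the strong maximum principle and Hopf's lemma.

Put $V_k:=-\gamma^{-1}\log\Psi_k$. The function $G:=\pa_xV_k$ is continuous up to the boundary. In the interior it is smooth and solves
\[
\pa_tG+(\alpha-\delta x+\sigma^2x-\gamma\sigma^2x^2G)\pa_xG+\tfrac12\sigma^2x^2\pa_{xx}G-(\delta+\gamma\sigma^2xG)G=0.
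\]
Its boundary and terminal values lie between $\ca$ and $\ce$. The maximum principle gives first $G\ge0$ and then $G\le\max(\ca,\ce)$.

In the variables $(t,y)$ we thus have $\pa_tV_k=-\frac12\sigma^2\pa_y(y^2\pa_yV_k)+O(1)$, uniformly in $k$. Integrate this against a smooth probability density supported in a subinterval of $[1/k,1]$ of length $\eta\le1/2$ that contains $y$. This standard argument gives $|V_k(t,y)-V_k(s,y)|\le C(\eta+|t-s|/\eta)$. With $\eta=\sqrt{|t-s|/(4T)}$ we obtain
\begin{equation}\label{eq:holder}
|V_k(t,y)-V_k(s,y')|\le C\big(|y-y'|+\sqrt{|t-s|}\big).
\end{equation}
In particular, $C^{-1}\le\Psi_k\le C$. By the local estimate, a subsequence of $(V_k)$ converges in $C^{1,2}$ on compact subsets of $\{t<T,\ 0<y\le1\}$ and of $\{t\le T,\ 0<y<1\}$. The limit $V$ solves \eqref{eq:HJB}, and it inherits \eqref{eq:holder} and the gradient bounds. Since $\pa_{xx}V=\gamma(\pa_xV)^2-\pa_{xx}\Psi/(\gamma\Psi)$, it remains to bound $\pa_{xx}\Psi$.

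\emph{Step 2: the region $y\ge1/4$.} Fix $t_0<T$ and $y_0\in[1/4,1]$, and let $\eta:=\frac18\sqrt{(T-t_0)/T}$. Consider
\[
(s,\xi)\mapsto\eta^{-1}\big(\Psi(t_0+\eta^2s,\,y_0+\eta\xi)-\Psi(t_0,y_0)\big),\qquad 0\le s\le T,\quad |\xi|\le1,\quad y_0+\eta\xi\le1.
\]
This function is bounded by $C$, by \eqref{eq:holder}. It solves a uniformly parabolic equation whose coefficients and Robin data are uniformly bounded and Lipschitz. Its domain does not reach the terminal time. The local estimate therefore gives $|\pa_{yy}\Psi(t_0,y_0)|\le C/\eta$, as required. For $1/4\le y\le1/2$ the terminal data are smooth nearby, and the local estimate gives the stronger bound $|\pa_{xx}\Psi|\le C$ up to time $T$.

\emph{Step 3: the region $y\le1/2$.} The bounded function $H:=\pa_x\Psi$ solves
\[
\pa_tH+(\alpha+(\sigma^2-\delta)x)\pa_xH+\tfrac12\sigma^2x^2\pa_{xx}H-\delta H=0.
\]
Let $Y$ and $Y'$ solve $dY=(\alpha+(\sigma^2-\delta)Y)ds+\sigma Y\,dW$, starting at time $t$ from $x$ and $x'$, where $0<x<x'\le Z(t)/2$. Both stay positive, and $Y'-Y$ is a geometric Brownian motion. Let $\vartheta$ be the first time at which $Y'=Z/2$, or $T$ if there is none.

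We have $|H(\vartheta,Y'(\vartheta))-H(\vartheta,Y(\vartheta))|\le C(Y'-Y)(\vartheta)$. For $\vartheta=T$ this follows from the terminal data. For $\vartheta<T$ it holds because $H$ is bounded, and Lipschitz on $[Z/4,Z/2]$ by Step 2. It\^o's formula now gives
\[
|H(t,x')-H(t,x)|\le C\,\E[(Y'-Y)(\vartheta)]\le C(x'-x).
\]
Hence $|\pa_{xx}\Psi|\le C$ for $y\le1/2$, which completes the proof.
\end{proof}

\end{document}
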